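\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{Pooling bias corrections across doses: optimal rates for continuous treatment effects with black-box learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly robust estimators of a dose-response curve behave like an oracle when the product of two nuisance errors is negligible, which for a twice differentiable curve means $o(n^{-2/5})$. We replace this product by a smaller quantity, for learners that keep their rates on data the analyst can simulate. Our estimator corrects the nuisance fits at all doses jointly, so the doses share the statistical cost of finding the correction. If either learner converges at rate $n^{-2/9}$, we obtain the oracle rate in integrated error. If the other learner is consistent, we also obtain the oracle's normal limit at all but a vanishing fraction of doses. At a prespecified dose the threshold is $n^{-1/4}$. Neither threshold can be lowered: we determine the minimax exponent as a function of the two learning rates, for every $L_q$ loss. The estimator is given no function classes and no learning rates, but it makes exponentially many calls to the learners.
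\end{abstract}

\section{Introduction}

The effect of a dose, a duration or a staffing level is described by a curve $\theta(a)$, the mean outcome if everyone were given treatment level $a$. Estimating it from observational data calls for smoothing over one variable and adjusting for many others. The adjustment is often left to two learning algorithms, one for the conditional treatment density $\pi$ and one for the outcome regression $\mu$. We ask how accurately $\theta$ can be estimated, given the rates at which these algorithms learn.

The standard answer is due to \citet{kennedy2017}. They smoothed a doubly robust pseudo-outcome with bandwidth $h$, and proved that for twice continuously differentiable $\theta$ the error at a point is
\begin{equation}\label{eq:old}
O_p\{(nh)^{-1/2}+h^2+r_ns_n\},
\end{equation}
where $r_n$ and $s_n$ are the rates for $\pi$ and $\mu$. They also proved asymptotic normality when $r_ns_n=o\{(nh)^{-1/2}\}$. Later work added cross-fitting, other smoothers and bias-corrected inference \citep{semenova2021,colangelo2020,bonvini2022,takatsu2025}, but for generic learners the product of errors remains. Faster rates are available when the structure of the nuisance functions is known. \citet{bonvini2022} and \citet{zhang2026} used higher-order influence functions under H\"older smoothness, and \citet{kim2026} worked with a given reproducing kernel Hilbert space.

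More is known for scalar parameters such as the average effect of a binary treatment. If one has only two fitted functions and bounds on their errors, the product is optimal \citep{balakrishnan2023,jin2024}. On the other hand, a single sufficiently small nuisance class can be enough for root-$n$ estimation \citep{hirshberg2021,bradic2019}. Closest to our work, \citet{guetal2026} and \citet{gu2026} improved on the product by balancing over a given, otherwise arbitrary, hypothesis class; the second paper also keeps the weights close to an initial fit. \citet{hu2026} gave a matching lower bound for the partially linear model with two classes. These methods optimize over a known class, and each targets a single root-$n$ functional.

In this paper we improve \eqref{eq:old} using only the ability to run the two learners. The main gain comes from a feature that scalar problems lack. An approximation to $\mu$ or $\pi$ that is good at one dose can be reused at the others, so evidence about which approximation to use can be pooled. We bound the average of the $k$ largest errors over a grid of doses, for all $k$ at once. The nuisance term in this bound depends on the pooled sample size $nhk$ in place of the local sample size $nh$, and never exceeds $r_ns_n$ (Theorem~\ref{thm:rate}). As a result, oracle inference at most doses is possible even when both learners are slower than $n^{-1/4}$ and one of them is arbitrarily slow (Theorem~\ref{thm:clt}). We then derive the minimax exponent for each $L_q$ loss and for a fixed dose, and attain all of these exponents with one estimator (Theorem~\ref{thm:minimax}). We need one assumption of a kind that \citet{kennedy2017} did not make, namely that a learner's rate also holds under a design that can be simulated. Without it the product cannot be improved (Proposition~\ref{prop:need}).

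\section{Background}

\subsection{Data and notation}

The data are $n$ independent copies of $(\bL,A,Y)\sim P$, with $n$ even. The covariates $\bL$ take values in a standard Borel space and have law $P_\bL$. The dose $A$ and the outcome $Y$ take values in $[0,1]$. Let $\pi(t\mid\bl)$ be the conditional density of $A$, and put $w(\bl,t)=1/\pi(t\mid\bl)$ and $\mu(\bl,t)=\E(Y\mid\bL=\bl,A=t)$. For a covariate law $Q$ define
\[
\|f\|_Q=\sup_{t\in[0,1]}\Big\{\int f(\bl,t)^2\,dQ(\bl)\Big\}^{1/2}.
\]
Suprema over $t$ of nuisance errors are essential suprema. For a curve on $[0,1]$, $\|\cdot\|_q$ is the Lebesgue $L_q$ norm. We write $\clip(x)=\max\{-1,\min(x,1)\}$.

\subsection{Identification and assumptions}

The target is $\theta(a)=\E\{\mu(\bL,a)\}$. It is the mean potential outcome at dose $a$ under consistency, positivity and ignorability \citep{kennedy2017}.

\begin{assumption}\label{as:bd}
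Boundedness: for a known $\epsilon\in(0,1/4]$, we have $\epsilon\le\pi\le1/\epsilon$ and $\epsilon\le\mu\le1-\epsilon$.
\end{assumption}

\begin{assumption}\label{as:sm}
Smoothness: for known $\gamma,C_\theta>0$, the derivative of $\theta$ of order $\lceil\gamma\rceil-1$ is H\"older continuous with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $C_\theta$.
\end{assumption}

The bounds on $\mu$ can be arranged by an affine change of a bounded outcome. No smoothness is asked of $\pi$ or $\mu$. The oracle rate is $n^{-\bar\rho}$ with $\bar\rho=\gamma/(2\gamma+1)$, and \eqref{eq:old} corresponds to $\gamma=2$.

A \emph{learner} is a measurable, possibly randomized, rule that turns a sample of any size $m$ into a function of $(\bl,t)$. The treatment learner reads pairs $(\bL,A)$ and returns $\hat\pi_m$. The outcome learner reads triples and returns $\hat\mu_m$. Outputs are truncated to the ranges in Assumption~\ref{as:bd}.

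We will run the learners on synthetic data whose covariates come from a law $Q$. Under $Q^{\rm trt}(f)$, we draw $\bL\sim Q$ and then $A$ from the density proportional to $f(\cdot\mid\bL)$. Under $Q^{\rm out}(f)$, we draw $\bL\sim Q$, an independent uniform $A$, and $Y\sim\text{Bernoulli}\{f(\bL,A)\}$. Two choices of $Q$ are allowed:
\begin{enumerate}
\item[(i)] a known law with $dP_\bL/dQ\le1/\epsilon$;
\item[(ii)] the empirical law of the $n$ observed covariate vectors.
\end{enumerate}

\begin{assumption}\label{as:sim}
Rates under simulation: there are $\alpha,\beta\in[0,1/2)$ and $C_0\ge1/\epsilon$ such that, for every $m\ge1$,
\[
\Pr\big(\|\hat\pi_m-\pi\|_Q\le C_0m^{-\alpha}\big)\ge\tfrac12,\qquad
\Pr\big(\|\hat\mu_m-\mu\|_Q\le C_0m^{-\beta}\big)\ge\tfrac12,
\]
when the learners are trained on $m$ draws from $Q^{\rm trt}(\pi)$ and $Q^{\rm out}(\mu)$, respectively. In case (ii) this is required for every finitely supported $Q$, with the same constants.
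\end{assumption}

The analyst need not know $\alpha$, $\beta$ or $C_0$. An exponent of zero imposes nothing, so either learner may be misspecified. The assumption concerns only the true $\pi$ and $\mu$, and on other inputs the learners may do anything. In case (i) it follows from $O_p$ rates under the reference design. Case (ii) asks for a distribution-free guarantee, and in return needs no information about $P_\bL$.

\section{Main results}

We first explain the idea and define the estimator. We then give its rate and limiting distribution, and finish with optimality.

\subsection{Setup and motivation}

Let $K$ be a bounded kernel that vanishes outside $(-1,1)$, integrates to one, and has zero moments of orders $1,\dots,\lceil\gamma\rceil-1$. Put $K_{ha}(t)=h^{-1}K\{(t-a)/h\}$ and $\theta_h(a)=\int K_{ha}(t)\theta(t)\,dt$. An oracle that knew the nuisance functions could estimate $\theta_h(a)$ without bias by
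\begin{equation}\label{eq:oracle}
\tilde\theta_h(a)=\frac1n\sum_{i=1}^n\Big[\int K_{ha}(t)\mu(\bL_i,t)\,dt+K_{ha}(A_i)w(\bL_i,A_i)\{Y_i-\mu(\bL_i,A_i)\}\Big].
\end{equation}
This is a close relative of the estimators of \citet{kennedy2017} and \citet{colangelo2020}. Substituting $(w^*,\mu^*)$ for $(w,\mu)$ creates a bias that is a kernel-weighted inner product of $w^*-w$ and $\mu-\mu^*$.

The inner product of $w^*-w$ with any \emph{known} function can be estimated from the data, and so can be made small by adjusting $w^*$. We use the outcome learner to generate a long list of functions, one of which is much closer to $\mu$ than the fit from the real data. We cannot tell which one it is, so we adjust against all of them, at a cost that grows with the logarithm of the length of the list. Adjusting separately at each dose would incur this cost in every kernel window. Since the same member of the list works in all windows, a joint adjustment incurs it once. The same reasoning applies with $w$ and $\mu$ exchanged.

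\subsection{Proposed approach}\label{sec:approach}

Fix doses $a_1,\dots,a_B$ whose windows $W_b=(a_b-h,a_b+h)$ are disjoint subsets of $[0,1]$. The case $B=1$ is allowed. A \emph{pattern} is a nonzero vector $\omega\in\{-1,0,1\}^B$, and its size $k$ is its number of nonzero entries. Define
\[
K_\omega(t)=\sum_b\omega_bK\Big(\frac{t-a_b}{h}\Big),\qquad
W_\omega=\bigcup_{b:\,\omega_b\ne0}W_b,\qquad \ell_k=k\log(eB/k).
\]

\paragraph{Step 1: simulate a library.}
Independently for $p=1,\dots,n^n$, start from $\mu_{0p}=1/2$ and $\pi_{0p}=1$. For $j=1,\dots,\lfloor2\log_2n\rfloor$, let $\mu_{jp}$ be the output of the outcome learner on $2^j$ draws from $Q^{\rm out}(\mu_{j-1,p})$. Let $\pi_{jp}$ be the output of the treatment learner on $2^j$ draws from $Q^{\rm trt}(\pi_{j-1,p})$. Put $w_{jp}=1/\pi_{jp}$.

\paragraph{Step 2: form tests.}
Split the data in half and label one half $i=1,\dots,n/2$. Train the learners on the other half to get $\hat\mu$, $\hat\pi$ and $\hat w=1/\hat\pi$. A \emph{test} is a function $\phi(\bl,t,x,y)$ with a mass $\nu(\phi)>0$. The arguments $x$ and $y$ stand for the adjusted values of $w$ and $\mu$. For every pattern $\omega$, of size $k$, the family $\Phi_1$ contains the tests
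\begin{align}
&1(t\in W_\omega)\{x-\hat w(\bl,t)\} &&\text{with mass } e^{-3\ell_k},\label{eq:test1}\\
&\clip\{\lambda K_\omega(t)\,d/\sqrt{nh}\} &&\text{with mass } e^{-3\ell_k}\nu_d/\lambda.\label{eq:test2}
\end{align}
Here $\lambda$ ranges over $\{1,2,4,\dots,2^n\}$, and $d$ ranges over the \emph{directions}
\[
y-\mu_{jp}(\bl,t)\quad\text{with }\nu_d=2^{-j}p^{-2},\qquad
(\mu_{j-1,p'}-\mu_{jp})(\bl,t)\quad\text{with }\nu_d=2^{-j}(pp')^{-2}.
\]
The family $\Phi_2$ is defined by exchanging $(x,\hat w,w_{jp})$ with $(y,\hat\mu,\mu_{jp})$. The pooling takes place in \eqref{eq:test2}: the factor $\nu_d$ appears once, however many windows the pattern involves.

\paragraph{Step 3: adjust the fits sequentially.}
Let $\eta=\epsilon^2/16$, $\mathcal C=[\epsilon,1/\epsilon]\times[0,1]$ and $\Lambda_0(\phi)=\nu(\phi)$. At stage $i$, for each $t$, put $F_u(x,y)=\sum_{\phi\in\Phi_u}\Lambda_{i-1}(\phi)\phi(\bL_i,t,x,y)$ for $u=1,2$. Choose $(w_i^*(t),\mu_i^*(t))$ to be a point $(x,y)\in\mathcal C$ such that
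\begin{equation}\label{eq:vi}
(x-x')F_1(x,y)+(y-y')F_2(x,y)\le0\quad\text{for all }(x',y')\in\mathcal C.
\end{equation}
Then, writing $\phi_i(t)=\phi\{\bL_i,t,w_i^*(t),\mu_i^*(t)\}$, update $\Lambda_i(\phi)=\Lambda_{i-1}(\phi)\{1+\eta X_i(\phi)\}$, where
\[
X_i(\phi)=\begin{cases}w_i^*(A_i)\phi_i(A_i)-\int_0^1\phi_i(t)\,dt,&\phi\in\Phi_1,\\[2pt]
\{\mu_i^*(A_i)-Y_i\}\phi_i(A_i),&\phi\in\Phi_2.\end{cases}
\]

\paragraph{Step 4: smooth.}
Repeat Steps 2 and 3 with the halves exchanged. Define $\hat\theta_h(a_b)$ by \eqref{eq:oracle}, with $w_i^*(\cdot)$ and $\mu_i^*(\cdot)$ in place of $w(\bL_i,\cdot)$ and $\mu(\bL_i,\cdot)$.

\medskip
The solutions of \eqref{eq:vi} are the fixed points of the continuous map that sends $(x,y)$ to the projection of $(x-F_1,y-F_2)$ onto $\mathcal C$. One exists by Brouwer's theorem, and the lexicographically smallest is a measurable choice. Step 3 is an instance of defensive forecasting \citep{vovk2005}. The truncation in \eqref{eq:test2} is in the spirit of \citet{catoni2012}. Step 1 is a constructive use of the classical link between learning rates and metric entropy \citep{yang1999}.

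\subsection{Rate of convergence}

For a function $f$ on the grid, let $\Delta_k(f)$ be the average of the $k$ largest values among $|f(a_1)|,\dots,|f(a_B)|$. Put $\zeta_k=\{\log(eB/k)/(nh)\}^{1/2}$ and $\tau_\beta=\beta/(1-2\beta)$, and define
\[
\Psi_\beta(r,s,N)=\begin{cases}
r^{1-2\tau_\beta}N^{-\tau_\beta},&\beta<1/4,\\
N^{-1/2}\log n,&\beta=1/4,\\
s^{2-1/(2\beta)}N^{-1/2},&\beta>1/4.
\end{cases}
\]

\begin{theorem}\label{thm:rate}
Suppose that Assumptions \ref{as:bd} and \ref{as:sim} hold and that $nh\ge\log(eB)$. Let $r_n,s_n\in(0,1]$ be sequences for which the fits in Step 2 satisfy $\|\hat\pi-\pi\|_{P_\bL}=O_p(r_n)$ and $\|\hat\mu-\mu\|_{P_\bL}=O_p(s_n)$, where the suprema need only be taken over $t\in\bigcup_bW_b$. Define
\[
R_k=\min\big\{r_ns_n,\ \Psi_\beta(r_n,s_n+\zeta_k,nhk),\ \Psi_\alpha(s_n,r_n+\zeta_k,nhk)\big\}.
\]
Then
\begin{equation}\label{eq:main1}
\max_{1\le k\le B}\ \frac{\Delta_k(\hat\theta_h-\tilde\theta_h)}{(r_n+s_n+\zeta_k)\zeta_k+R_k}=O_p(1).
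\end{equation}
If Assumption \ref{as:sm} also holds, then
\begin{equation}\label{eq:main2}
\max_{1\le k\le B}\ \frac{\Delta_k(\hat\theta_h-\theta)}{\zeta_k+h^\gamma+R_k}=O_p(1).
\end{equation}
Both statements are uniform over laws and learners that share the constants in the assumptions and satisfy the two rate conditions uniformly.
\end{theorem}

Appendix~\ref{app:rate} contains the proof. For a single dose and $\gamma=2$, \eqref{eq:main2} is the bound \eqref{eq:old} with $r_ns_n$ replaced by $R_1\le r_ns_n$. Assumption~\ref{as:sim} always holds with $\alpha=\beta=0$, so the product bound survives even if the library is useless. No entropy condition is imposed on the fits, and they need not converge.

The single-dose case trades approximation error against complexity much as \citet{gu2026} does for a known class and a scalar parameter. The dependence on $k$ has no counterpart there. For example, take $\gamma=2$, $h\asymp n^{-1/5}$ and $\beta=2/9$, with an arbitrary treatment learner. At one dose the nuisance term is $(nh)^{-2/5}\asymp n^{-8/25}$, which dominates the oracle error. On average over a grid with $Bh\asymp1$ it is $n^{-2/5}$.

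\subsection{Asymptotic normality}

Let $\sigma^2(t)=\E\{\var(Y\mid\bL,A=t)/\pi(t\mid\bL)\}$, let $\Phi$ be the standard normal distribution function, and define
\[
\hat\sigma_b^2=\frac hn\sum_{i=1}^nK_{ha_b}(A_i)^2w_i^*(A_i)^2\{Y_i-\mu_i^*(A_i)\}^2,\qquad
T_b=\frac{\sqrt{nh}\,\{\hat\theta_h(a_b)-\theta_h(a_b)\}}{\hat\sigma_b}.
\]

\begin{theorem}\label{thm:clt}
In the setting of \eqref{eq:main1}, suppose that $r_n,s_n,h\to0$, that $nh\to\infty$, and that $\sigma^2(\cdot)$ is bounded away from zero. If $\sqrt{nh}\,R_B\to0$, then
\begin{equation}\label{eq:clt}
\frac1B\sum_{b=1}^B\sup_x|\Pr(T_b\le x)-\Phi(x)|\to0.
\end{equation}
Each of the following is sufficient for $\sqrt{nh}\,R_B\to0$:
\begin{enumerate}
\item[(a)] $r_ns_n=o\{(nh)^{-1/2}\}$;
\item[(b)] $\max(\alpha,\beta)>1/4$;
\item[(c)] $\max(\alpha,\beta)\ge\gamma/(4\gamma+1)$, with $h\asymp n^{-1/(2\gamma+1)}$ and $Bh\asymp1$.
\end{enumerate}
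\end{theorem}

Appendix~\ref{app:clt} contains the proof. With $B=1$, \eqref{eq:clt} is ordinary asymptotic normality at a chosen dose. If $\sigma^2$ is continuous there, the asymptotic variance of $\sqrt{nh}\,\hat\theta_h(a)$ is $\sigma^2(a)\int K^2$. This is the variance in Theorem 3 of \citet{kennedy2017} when both of their nuisance estimators are consistent. As in that paper, intervals are centred at the smoothed curve. Their theorem also allows one inconsistent fit, and in that case we prove only a rate.

Condition (a) is their product condition. Conditions (b) and (c) ask nothing of the slower learner beyond consistency, and the analyst need not know which learner is faster. Under (c), Wald intervals have asymptotically correct coverage at all grid doses outside a deterministic set containing $o(B)$ of them. For $\gamma=2$ the exponent in (c) is $2/9$.

To illustrate, suppose that three covariates have a bounded density on a cube and that $\mu$ is twice continuously differentiable in all four of its arguments. A local polynomial learner satisfies Assumption~\ref{as:sim} for every $\beta<1/4$ \citep{stone1982}. Condition (a) would require $\pi$ to be learned at a rate of about $n^{-3/20}$, whereas (c) holds with any consistent treatment learner.

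\subsection{Minimax exponents}\label{sec:minimax}

We now estimate the whole curve. Let $B$ be a power of two with $B\asymp n^{1/(2\gamma+1)}$, and take $h=1/(2B)$ and $a_b=(2b-1)h$. On each window $W_b$, let $\bar\theta$ be the polynomial that interpolates $\hat\theta_h$ at $\lceil\gamma\rceil$ consecutive grid points including $a_b$.

The curve $\bar\theta$ can have large errors at a few doses. We remove them with a variant of the intersection-of-intervals rule of \citet{goldenshluger1997}. Let $\Pi_j$ be the $L_2$ projection onto piecewise polynomials of degree $\lceil\gamma\rceil-1$ on the dyadic intervals of length $2^{-j}$. Let $C_1=C_1(\gamma,C_\theta)>0$ be such that Assumption~\ref{as:sm} implies $|\Pi_j\theta-\theta|\le C_12^{-j\gamma}$. Set $\mathcal J_{-1}(a)=[0,1]$ and
\[
\mathcal J_j(a)=\big[\Pi_j\bar\theta(a)-2C_12^{-j\gamma},\ \Pi_j\bar\theta(a)+2C_12^{-j\gamma}\big],\qquad0\le j\le\log_2B.
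\]
Define $\hat\theta(a)$ as the midpoint of the last nonempty set among the intersections $\bigcap_{i\le j}\mathcal J_i(a)$. This estimator does not depend on $\alpha$, $\beta$, $C_0$ or the loss.

Let $\mathcal M(\alpha,\beta)$ consist of all triples, made up of a law and two learners, that satisfy Assumptions \ref{as:bd}--\ref{as:sim} with fixed constants and whose learners, trained on $m$ draws from $P$, satisfy
\begin{equation}\label{eq:real}
\E\|\hat\pi_m-\pi\|_{P_\bL}\le C_0m^{-\alpha},\qquad \E\|\hat\mu_m-\mu\|_{P_\bL}\le C_0m^{-\beta}\qquad(m\ge1).
\end{equation}
We take $\alpha,\beta<\bar\rho$, so that the nuisance functions are harder to learn than a $\gamma$-smooth function of one variable. Define
\[
\tau=\tau_{\max(\alpha,\beta)},\qquad \kappa=\alpha+\beta+2\tau|\alpha-\beta|,\qquad
z_*=\min\Big\{2|\alpha-\beta|,\ \frac{\kappa}{\gamma+\tau}\Big\},
\]
\begin{equation}\label{eq:rho}
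\rho_q=\min\big\{\bar\rho,\ \kappa-z_*(\tau-1/q)_+\big\}.
\end{equation}

\begin{theorem}\label{thm:minimax}
Let $0\le\alpha,\beta<\bar\rho$ and $1\le q\le\infty$.
\begin{enumerate}
\item[(a)] Uniformly over $\mathcal M(\alpha,\beta)$, we have $\|\hat\theta-\theta\|_q=O_p(n^{-\rho_q})$. The bound carries an extra factor $\log n$ if $q\tau=1$, or if $q=\infty$ and $\rho_\infty=\bar\rho$.
\item[(b)] Let the covariate space be $[0,1]$, let $Q$ be uniform or empirical, fix $a\in(0,1)$, and let $C_0$ be large enough. There is $c>0$ such that, for all large $n$, every estimator $\check\theta$ satisfies
\[
\sup_{\mathcal M(\alpha,\beta)}\Pr\big(\|\check\theta-\theta\|_q\ge cn^{-\rho_q}\big)\ge\tfrac13,\qquad
\sup_{\mathcal M(\alpha,\beta)}\Pr\big(|\check\theta(a)-\theta(a)|\ge cn^{-\rho_\infty}\big)\ge\tfrac13 .
\]
The same bound holds for the event that $|\check\theta-\theta|\ge cn^{-\kappa}$ on a set of doses of measure at least $c$. The estimator may know $P_\bL$, all the constants, and a complete description of both learners.
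\end{enumerate}
\end{theorem}

Appendix~\ref{app:minimax} contains the proof. The product bound gives the exponent $\min(\bar\rho,\alpha+\beta)$. Suppose that this is less than $\bar\rho$. For finite $q$, the exponent $\rho_q$ is strictly larger whenever $\alpha\ne\beta$. For a fixed dose or uniform loss,
\[
\rho_\infty=\min\big[\bar\rho,\ \max\{\alpha+\beta,\ \gamma\kappa/(\gamma+\tau)\}\big],
\]
which is strictly larger exactly when $2\gamma|\alpha-\beta|>\alpha+\beta$. For $\gamma=2$, one learning exponent must exceed $5/3$ times the other. Table~\ref{tab} gives examples.

\begin{table}[ht]
\centering
\caption{Exponents for a twice differentiable curve. The oracle exponent is $2/5$.}\label{tab}
\medskip
\begin{tabular}{lccc}
\hline
$\{\alpha,\beta\}$&Product bound&Fixed dose, $\rho_\infty$&Integrated, $\rho_2$\\
\hline
$\{0,1/6\}$&$1/6$&$2/9$&$1/4$\\
$\{0,1/5\}$&$1/5$&$2/7$&$1/3$\\
$\{0,2/9\}$&$2/9$&$1/3$&$2/5$\\
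$\{0,1/4\}$&$1/4$&$2/5$&$2/5$\\
$\{1/6,1/5\}$&$11/30$&$11/30$&$7/18$\\
\hline
\end{tabular}
\end{table}

Part (b) also shows that the thresholds in Theorem~\ref{thm:clt} are sharp in the minimax sense. Take $\gamma=2$. If $\beta<2/9$, then $\kappa<2/5$ for all small $\alpha>0$, so the oracle rate fails on a fixed fraction of doses even though both learners are consistent. If $\beta<1/4$, it fails in the same way at a prespecified dose.

Finally, the gains cannot be had from rates under $P$ alone.

\begin{proposition}\label{prop:need}
In the setting of Theorem~\ref{thm:minimax}(b), remove Assumption~\ref{as:sim} from the definition of $\mathcal M(\alpha,\beta)$, keep \eqref{eq:real}, and let $P_\bL$ be unknown. Then both displayed lower bounds hold with exponent $\min(\bar\rho,\alpha+\beta)$.
\end{proposition}

\section{Discussion}

For learners whose rates hold under a design that can be simulated, \eqref{eq:rho} gives the best exponent that can be guaranteed from those rates. It depends on the loss, because undetectable confounding can be concentrated near a single dose more easily than it can be spread over all doses. For this reason a typical dose can be polynomially easier than a prespecified one, which does not happen in ordinary regression over a H\"older class.

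The results have three limitations. First, they concern statistical accuracy: the library is far too large to compute, and we do not offer a practical algorithm. Second, the optimality is a worst case over learners, and methods that exploit a known smoothness class may be faster on that class. Third, we have not determined the logarithmic factors in the two boundary cases of Theorem~\ref{thm:minimax}(a).

\appendix

\section{Notation for the proofs}

We analyse one half of the sample, $i=1,\dots,n/2$; the other is treated identically. Let $\mathcal G_0$ be generated by all $n$ covariate vectors, the other half of the data, and all auxiliary randomness. Let $\mathcal G_i$ add $(A_1,Y_1),\dots,(A_i,Y_i)$, and write $\E_{i-1}$ for expectation given $\mathcal G_{i-1}$. For either choice of $Q$, the library is $\mathcal G_0$-measurable and $w_i^*,\mu_i^*$ are $\mathcal G_{i-1}$-measurable. Given $\mathcal G_{i-1}$, the pair $(A_i,Y_i)$ has law $P(\cdot\mid\bL_i)$.

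We identify a function $f(\bl,t)$ with the array $f_i(t)=f(\bL_i,t)$. For arrays $f,g$ and a pattern $\omega$ of size $k$, put
\[
\ip fg=\sum_{i=1}^{n/2}\int_0^1f_i(t)g_i(t)\pi(t\mid\bL_i)\,dt,\qquad
N_k=nhk,\qquad\|f\|_\omega^2=\frac{\ip{f}{f1_{W_\omega}}}{N_k}.
\]
Note that $N_k\le n$, $\zeta_k^2=\ell_k/N_k$ and $(nh)^{-1/2}\le\zeta_k\le1$. We abbreviate $\bar r=r_n+\zeta_k$ and $\bar s=s_n+\zeta_k$. There are at most $2^ke^{\ell_k}$ patterns of size $k$, and $\ell_k\ge k$. Hence
\begin{equation}\label{eq:mass}
\sum_\omega e^{-3\ell_k}\le\sum_{k\ge1}(2e^{-2})^k<1,
\end{equation}
and the total mass of all tests is at most $40$.

Fix $\delta\in(0,1)$. The positive constants $C$ and $c$ may change from line to line. They depend only on $\delta$, the kernel, and the constants in the assumptions and rate conditions.

\section{Approximation and balance lemmas}

For $\beta>0$ let $H_j=2^{j(1-2\beta)}$. Call a level $j\ge0$ \emph{usable} if $2^{2j\beta}\le nh$ and $H_j\le n$. A usable level has $2^j\le n^2$, so it appears in the library.

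\begin{lemma}\label{lem:lib}
For large $n$, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $\beta>0$, then for every usable $j$ there is $p_j\le n^n$ with $\log p_j\le CH_j$ and $\max_\omega\|\mu_{jp_j}-\mu\|_\omega\le C2^{-j\beta}$. The same holds with $(\alpha,w_{jp},w)$ in place of $(\beta,\mu_{jp},\mu)$ throughout.
\item[(b)] For every pattern, $\|\hat w-w\|_\omega\le C\bar r$ and $\|\hat\mu-\mu\|_\omega\le C\bar s$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to bound the failure probability by a fixed multiple of $\delta$. Condition on $Q$, and call $\mu_{jp}$ good if $\|\mu_{jp}-\mu\|_Q\le C_02^{-j\beta}$. Level $0$ is always good.

For $f$ with values in $[\epsilon,1-\epsilon]$, the Kullback--Leibler divergence satisfies
\[
\mathrm{KL}\{Q^{\rm out}(\mu),Q^{\rm out}(f)\}\le2\epsilon^{-1}\|f-\mu\|_Q^2 .
\]
So if $\mu_{j-1,p}$ is good, the divergence between $2^j$ draws from $Q^{\rm out}(\mu)$ and $2^j$ draws from $Q^{\rm out}(\mu_{j-1,p})$ is at most $CH_j$. For any laws $P_1,P_2$ and event $E$, data processing gives
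\[
\mathrm{KL}(P_1,P_2)\ge P_1(E)\log\{1/P_2(E)\}-\log2 .
\]
Take $E$ to be the event that the learner's output is good at level $j$. By Assumption~\ref{as:sim}, $P_1(E)\ge1/2$. Hence, given a good $\mu_{j-1,p}$, the function $\mu_{jp}$ is good with probability at least $e^{-CH_j}$. Since $\sum_{i\le j}H_i\le CH_j$, the unconditional probability is also at least $e^{-CH_j}$.

Extend the library to all $p\ge1$, and let $p_j$ be the first index that is good at level $j$. It is geometric with mean at most $e^{CH_j}$. By Markov's inequality, with probability at least $1-\delta$ we have $p_j\le2^{j+1}e^{CH_j}/\delta$ for all $j$. Then $\log p_j\le CH_j$. For usable $j$ and large $n$ this is at most $n\log n$.

The treatment learner is handled in the same way. For $f\ge\epsilon$, two applications of $\log x\le x-1$ give
\[
\int\pi\log\frac{\pi}{f/\int f}\,dt\le\int\Big(\pi\log\frac\pi f-\pi+f\Big)dt\le\epsilon^{-1}\int(\pi-f)^2dt ,
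\]
and $|1/f-w|\le\epsilon^{-2}|f-\pi|$.

It remains to pass to the norms $\|\cdot\|_\omega$. If $Q$ is empirical, then $\|f\|_\omega^2\le2\epsilon^{-1}\|f\|_Q^2$, and (a) follows. For the other claims, let $f$ be bounded by $1/\epsilon$ and independent of $\bL_1,\dots,\bL_{n/2}$, and suppose that $\int f(\bl,t)^2dP_\bL(\bl)\le Cy$ for almost all $t$ in the windows. Given $f$, the variables
\[
\xi_{ib}=\frac1{2h}\int_{W_b}f(\bL_i,t)^2\pi(t\mid\bL_i)\,dt
\]
are independent over $i$, lie in $[0,C_2]$ and have mean at most $C_2y$, for a constant $C_2$. Using $e^u\le1+2u$ on $[0,1]$, we get for $x\ge1$
\[
\Pr\Big(\max_b\sum_i\xi_{ib}>2C_2xny\Big)\le Be^{-xny}\le\frac1{xnhy}.
\]
Outside this event $\max_\omega\|f\|_\omega^2\le4C_2xy$, because $\|f\|^2_\omega$ is an average over $b$ of the quantities $(2/n)\sum_i\xi_{ib}$.

For (a) with known $Q$, take $f=\mu_{jp_j}-\mu$ and $y=2^{-2j\beta}$. The failure probabilities form a geometric series over the usable levels, with sum at most $C/x$. The same applies to $w$. For (b), condition on training data for which the assumed rate bounds hold, and take $y=r_n^2+1/(nh)$ or $y=s_n^2+1/(nh)$. Choosing $x$ large completes the proof.
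\end{proof}

\begin{lemma}\label{lem:bal}
With probability at least $1-\delta$, every $\phi\in\Phi_1$ satisfies
\begin{equation}\label{eq:bal}
\ip{w^*-w}{\phi}\le\frac12\ip\phi\phi+\frac2\eta\log\frac{80}{\delta\,\nu(\phi)},
\end{equation}
and every $\phi\in\Phi_2$ satisfies the same inequality with $\mu^*-\mu$ in place of $w^*-w$. Here $\phi$ stands for the array $\phi_i(t)$ of Step 3.
\end{lemma}

\begin{proof}
Write $\pi_i=\pi(\cdot\mid\bL_i)$. All tests are bounded by $1/\epsilon$, so $|\eta X_i(\phi)|\le1/8$. Direct calculation gives
\[
\E_{i-1}X_i(\phi)=\begin{cases}\int(w_i^*-w_i)\phi_i\pi_i,&\phi\in\Phi_1,\\ \int(\mu_i^*-\mu_i)\phi_i\pi_i,&\phi\in\Phi_2,\end{cases}
\qquad\E_{i-1}X_i(\phi)^2\le4\epsilon^{-2}\int\phi_i^2\pi_i .
\]
Therefore
\[
\E_{i-1}\sum_\phi\{\Lambda_i(\phi)-\Lambda_{i-1}(\phi)\}=\eta\int\{(w_i^*-w_i)F_1+(\mu_i^*-\mu_i)F_2\}\pi_i\le0 ,
\]
by \eqref{eq:vi} applied at each $t$ with $(x',y')=(w_i(t),\mu_i(t))\in\mathcal C$. It follows that $\E\sum_\phi\Lambda_{n/2}(\phi)\le40$.

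Next define
\[
\Lambda'(\phi)=\nu(\phi)\prod_{i=1}^{n/2}\frac{\exp\{\eta\E_{i-1}X_i(\phi)-2\eta^2\E_{i-1}X_i(\phi)^2\}}{1+\eta X_i(\phi)} .
\]
Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, each factor has conditional mean at most one. So $\E\sum_\phi\Lambda'(\phi)\le40$ as well. With probability at least $1-\delta$ both sums are at most $80/\delta$. On that event, multiplying $\Lambda_{n/2}(\phi)$ by $\Lambda'(\phi)$ and taking logarithms gives, for every $\phi$,
\[
\sum_i\{\eta\E_{i-1}X_i(\phi)-2\eta^2\E_{i-1}X_i(\phi)^2\}\le2\log\frac{80}{\delta\,\nu(\phi)} .
\]
The claim follows because $8\eta\epsilon^{-2}=1/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

For any $f$, $\Delta_k(f)$ is the maximum of $k^{-1}\sum_b\omega_bf(a_b)$ over patterns of size $k$. For $f=\hat\theta_h-\tilde\theta_h$, our half of the sample contributes $N_k^{-1}\sum_iD_i$ to this expression, where
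\[
D_i=\int K_\omega(\mu_i^*-\mu_i)\,dt+K_\omega(A_i)\big[w_i^*(A_i)\{Y_i-\mu_i^*(A_i)\}-w_i(A_i)\{Y_i-\mu_i(A_i)\}\big].
\]
The windows are disjoint, so $|K_\omega|\le C1_{W_\omega}$. Hence $|D_i|\le C$, and
\begin{equation}\label{eq:moments}
\sum_i\E_{i-1}D_i=-\ip{w^*-w}{K_\omega(\mu^*-\mu)},\qquad
\sum_i\E_{i-1}D_i^2\le CN_k\big(\|w^*-w\|_\omega^2+\|\mu^*-\mu\|_\omega^2\big).
\end{equation}
Write $\mathcal B_\omega=N_k^{-1}|\ip{w^*-w}{K_\omega(\mu^*-\mu)}|$. We work on the events of Lemmas \ref{lem:lib} and \ref{lem:bal}, and all bounds below hold for all patterns at once.

\subsection{Accuracy of the adjusted fits}

For the test \eqref{eq:test1},
\[
\ip{w^*-w}\phi-\tfrac12\ip\phi\phi=\tfrac12N_k\big(\|w^*-w\|_\omega^2-\|\hat w-w\|_\omega^2\big).
\]
By \eqref{eq:bal} this is at most $C\ell_k=CN_k\zeta_k^2$. With Lemma~\ref{lem:lib}(b), and the same argument for $\Phi_2$, we obtain
\begin{equation}\label{eq:acc}
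\|w^*-w\|_\omega\le C\bar r,\qquad\|\mu^*-\mu\|_\omega\le C\bar s.
\end{equation}
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:prod}
\mathcal B_\omega\le C\bar r\bar s\le C\{r_ns_n+(\bar r+\bar s)\zeta_k\}.
\end{equation}

\subsection{The pooled bound on the bias}

We show that
\begin{equation}\label{eq:goal}
\mathcal B_\omega\le C\{\Psi_\beta(r_n,\bar s,N_k)+(\bar r+\bar s)\zeta_k\}.
\end{equation}
For $\beta=0$ this follows from \eqref{eq:prod}, so let $\beta>0$.

First consider a usable level $j$ and a direction $d$ with $\|d\|_\omega\le C2^{-j\beta}$ and $\log(1/\nu_d)\le CH_j$. Let $\lambda$ be the largest power of two not exceeding $2^{j\beta}\{(\ell_k+H_j)/k\}^{1/2}$. Then $1\le\lambda\le2n$ and $\log\lambda\le C(\ell_k+H_j)$. The array $f=\lambda K_\omega d/\sqrt{nh}$ satisfies
\[
\ip ff\le C\lambda^2k\|d\|_\omega^2\le C(\ell_k+H_j).
\]
Both $\clip(f)$ and $\clip(-f)$ are tests in $\Phi_1$, the second for the pattern $-\omega$. Also $|f-\clip(f)|\le f^2$ and $|w^*-w|\le1/\epsilon$. So \eqref{eq:bal} gives $|\ip{w^*-w}f|\le C(\ell_k+H_j)$. Multiplying by $\sqrt{nh}/(\lambda N_k)$ yields
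\begin{equation}\label{eq:link}
N_k^{-1}|\ip{w^*-w}{K_\omega d}|\le C2^{-j\beta}\big\{\zeta_k+(H_j/N_k)^{1/2}\big\}.
\end{equation}

Let $j_0$ be the largest $j\ge0$ with $2^{-j\beta}\ge\min(\bar s,1)$. Since $\bar s\le2$, we have $2^{-j_0\beta}\asymp\bar s$. For a usable $j_1\ge j_0$, write $\mu_{(j)}=\mu_{jp_j}$ and
\[
\mu^*-\mu=(\mu^*-\mu_{(j_0)})+\sum_{j=j_0+1}^{j_1}(\mu_{(j-1)}-\mu_{(j)})+(\mu_{(j_1)}-\mu).
\]
By Lemma~\ref{lem:lib}(a) and \eqref{eq:acc}, the bound \eqref{eq:link} applies to the first term at level $j_0$ and to the $j$th summand at level $j$. We bound the last term by Cauchy--Schwarz. This gives
\begin{equation}\label{eq:chain}
\mathcal B_\omega\le C\Big\{\bar s\zeta_k+N_k^{-1/2}\sum_{j=j_0}^{j_1}2^{j(1/2-2\beta)}+\bar r\,2^{-j_1\beta}\Big\}.
\end{equation}

Suppose that $\beta\ge1/4$. Take $j_1$ to be the largest $j$ with $2^{2j\beta}\le nh$. It is at least $j_0$, and it is usable because $H_j\le2^{2j\beta}$. The last term of \eqref{eq:chain} is at most $C\bar r\zeta_k$. The sum is at most $C\log n$ if $\beta=1/4$, and at most $C\bar s^{\,2-1/(2\beta)}$ if $\beta>1/4$. This proves \eqref{eq:goal}.

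Suppose that $\beta<1/4$. Put $x=(N_kr_n^2)^{-\tau_\beta}$, so that $\Psi_\beta(r_n,\bar s,N_k)=r_nx$. If $x\ge\min(\bar s,1)$, then $r_ns_n\le r_nx$ and \eqref{eq:prod} suffices. Otherwise take $j_1$ to be the largest $j$ with $2^{-j\beta}\ge\max\{x,(nh)^{-1/2}\}$. Then $j_1\ge j_0$, and $j_1$ is usable because $H_{j_1}\le x^{-1/\tau_\beta}=N_kr_n^2\le n$. The sum in \eqref{eq:chain} is geometric and increasing, so the middle term is at most
\[
CN_k^{-1/2}x^{1-1/(2\tau_\beta)}=Cr_nx .
\]
The last term is at most $C\bar r(x+\zeta_k)\le C\{r_nx+(\bar r+\bar s)\zeta_k\}$. Again \eqref{eq:goal} holds.

The quantity $\mathcal B_\omega$ is symmetric in the two errors. Decomposing $w^*-w$ along the functions $w_{jp}$ of Lemma~\ref{lem:lib}(a), and using $\Phi_2$, therefore proves \eqref{eq:goal} with $\Psi_\alpha(s_n,\bar r,N_k)$. Together with \eqref{eq:prod},
\begin{equation}\label{eq:bias}
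\mathcal B_\omega\le C\{R_k+(\bar r+\bar s)\zeta_k\}.
\end{equation}

\subsection{The martingale and oracle terms}

Let $x\in(0,c]$ be deterministic, with $c$ small enough that $|x(D_i-\E_{i-1}D_i)|\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\E\exp\Big\{x\sum_i(D_i-\E_{i-1}D_i)-x^2\sum_i\E_{i-1}D_i^2\Big\}\le1 .
\]
Choose one such $x$ for each $k$. By Markov's inequality and \eqref{eq:mass}, with probability at least $1-\delta$ all patterns satisfy
\begin{equation}\label{eq:mart}
\sum_i(D_i-\E_{i-1}D_i)\le x\sum_i\E_{i-1}D_i^2+\frac{3\ell_k+\log(1/\delta)}x .
\end{equation}
With $x=c\zeta_k/(\bar r+\bar s)$, the right side is at most $CN_k(\bar r+\bar s)\zeta_k$, by \eqref{eq:moments} and \eqref{eq:acc}. Combining this with \eqref{eq:bias} and adding the two halves proves \eqref{eq:main1}.

Finally, $k^{-1}\sum_b\omega_b(\tilde\theta_h-\theta_h)(a_b)$ equals $N_k^{-1}$ times a sum of $n$ independent, centred, bounded variables, each with variance at most $Chk$. The argument for \eqref{eq:mart}, with $x=c\zeta_k$, shows that $\Delta_k(\tilde\theta_h-\theta_h)\le C\zeta_k$ for all $k$, with probability at least $1-\delta$. Under Assumption~\ref{as:sm}, Taylor expansion gives $|\theta_h(a_b)-\theta(a_b)|\le Ch^\gamma$. This proves \eqref{eq:main2}. \qed

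\section{Proof of Theorem \ref{thm:clt}}\label{app:clt}

Let $\sigma_b^2=\int K(u)^2\sigma^2(a_b+hu)\,du$, which is bounded away from zero and infinity, and put
\[
Z_b=\frac1{\sigma_b}\sqrt{\frac hn}\sum_{i=1}^nK_{ha_b}(A_i)w(\bL_i,A_i)\{Y_i-\mu(\bL_i,A_i)\}.
\]
The summands of $Z_b$ are independent, centred and bounded by $C/\sqrt{nh}$, and their variances add to one. By the Berry--Esseen theorem, the law of $Z_b$ is within $C/\sqrt{nh}$ of $\Phi$ in Kolmogorov distance. The difference $\sqrt{nh}(\tilde\theta_h-\theta_h)(a_b)-\sigma_bZ_b$ has mean zero and variance at most $Ch$.

Now draw $b$ uniformly from $\{1,\dots,B\}$, independently of everything else. Since $\zeta_B=(nh)^{-1/2}$, \eqref{eq:main1} gives $\sqrt{nh}\,\Delta_B(\hat\theta_h-\tilde\theta_h)=o_p(1)$. Markov's inequality over $b$ then gives $\sqrt{nh}(\hat\theta_h-\tilde\theta_h)(a_b)=o_p(1)$.

Let $\tilde\sigma_b^2$ be $\hat\sigma_b^2$ computed with the true nuisance functions. Given $b$, it has mean $\sigma_b^2$ and variance at most $C/(nh)$. By the triangle inequality for the Euclidean norm, and conditioning the $i$th term on $\mathcal G_{i-1}$,
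\[
\E(\hat\sigma_b-\tilde\sigma_b)^2\le C\,\E\big(\|w^*-w\|_\omega^2+\|\mu^*-\mu\|_\omega^2\big),\qquad\omega=(1,\dots,1).
\]
The right side tends to zero by \eqref{eq:acc} and boundedness. Hence $T_b-Z_b=o_p(1)$. For any $x>0$, the left side of \eqref{eq:clt} is at most $C/\sqrt{nh}+x+\Pr(|T_b-Z_b|>x)$, which proves \eqref{eq:clt}.

Condition (a) is sufficient because $R_B\le r_ns_n$. For the other two, suppose by symmetry that $\beta\ge\alpha$. Under (b), $\sqrt{nh}\,R_B\le(s_n+\zeta_B)^{2-1/(2\beta)}\to0$. Under (c), we have $nhB\asymp n$, $\sqrt{nh}\asymp n^{\bar\rho}$ and $\tau_\beta\ge\bar\rho$. Then $\sqrt{nh}\,R_B$ is at most $Cr_n^{1-2\tau_\beta}$ if $\beta<1/4$, and at most $Cn^{\bar\rho-1/2}\log n$ otherwise. Both tend to zero. \qed

\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

We use the identities $\kappa=\min(\alpha,\beta)+\{1-2\min(\alpha,\beta)\}\tau$ and
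\[
\kappa-\tau z_*=\max\{\alpha+\beta,\ \gamma\kappa/(\gamma+\tau)\}.
\]

\subsection{Upper bound}

Theorem~\ref{thm:rate} is symmetric in the two learners, so let $\alpha\le\beta$. The case $\beta=0$ is trivial. Suppose first that $0<\beta<1/4$. By \eqref{eq:real} we may take $r_n=n^{-\alpha}$ and $s_n=n^{-\beta}$. We work on an event of probability at least $1-\delta$ on which the maximum in \eqref{eq:main2} is at most $C$.

Let $f=\bar\theta-\theta$. Interpolation reproduces Taylor polynomials, so on $W_b$
\[
|f|\le Ch^\gamma+C\sum_{|b'-b|\le\lceil\gamma\rceil}|\hat\theta_h(a_{b'})-\theta(a_{b'})|.
\]
Let $G\subset[0,1]$ have measure $g>0$, and put $k=\max(1,\lfloor gB\rfloor)\ge gB/2$. The average of $|f|$ over $G$ is at most $C\{h^\gamma+\Delta_k(\hat\theta_h-\theta)\}$. Since $N_k\ge ng/4$, this gives
\begin{equation}\label{eq:avg}
\frac1g\int_G|f|\le C\Big[n^{-\bar\rho}\sqrt{\log(e/g)}+\min\{n^{-\alpha-\beta},\ n^{-\kappa}g^{-\tau}\}\Big].
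\end{equation}

Fix $a$. If $|\Pi_jf(a)|\le C_12^{-j\gamma}$, then $\theta(a)\in\mathcal J_j(a)$. If this holds at every level, then $|\hat\theta(a)-\theta(a)|\le4C_1B^{-\gamma}$. Otherwise let $j$ be the first level at which it fails, and let $I\ni a$ be the dyadic interval of length $2^{-j}$. The intersection up to level $j-1$ contains $\theta(a)$. It is thus nonempty and also contains $\hat\theta(a)$. Moreover $|\Pi_jf(a)|\le C|I|^{-1}\int_I|f|$. Therefore
\[
|\hat\theta(a)-\theta(a)|\le C|I|^\gamma\qquad\text{and}\qquad|I|^\gamma\le\frac C{|I|}\int_I|f| .
\]

Let $x>4C_1B^{-\gamma}$, and suppose that $\{|\hat\theta-\theta|>x\}$ is nonempty. Cover it by the intervals just found and keep the maximal ones, which are disjoint. Their union $G$ has measure $g\ge1/B$ with $g^\gamma\ge cx$, and the average of $|f|$ over $G$ is at least $cx$. By \eqref{eq:avg}, one of the following holds:
\begin{equation}\label{eq:alt}
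x\le Cn^{-\bar\rho}\sqrt{\log(e/g)},\qquad\text{or}\qquad x\le C\min\{g^\gamma,\ n^{-\alpha-\beta},\ n^{-\kappa}g^{-\tau}\}.
\end{equation}
The second alternative implies $x\le Cx_n$, where $x_n=n^{-\kappa+\tau z_*}$. So $\|\hat\theta-\theta\|_\infty\le C(n^{-\bar\rho}\sqrt{\log n}+x_n)$, which proves the claim for $q=\infty$.

Solving \eqref{eq:alt} for $g$ gives
\[
\Leb\{|\hat\theta-\theta|>x\}\le C\exp(-cx^2n^{2\bar\rho})+C\min\{1,(n^{-\kappa}/x)^{1/\tau}\}\,1(x\le Cx_n).
\]
After enlarging $C$, this also holds for $0<x\le4C_1B^{-\gamma}$. Integrating against $qx^{q-1}dx$,
\[
\|\hat\theta-\theta\|_q^q\le C\Big(n^{-q\bar\rho}+n^{-q\kappa}+n^{-\kappa/\tau}\int_{n^{-\kappa}}^{Cx_n}x^{q-1-1/\tau}dx\Big),
\]
where $C$ now depends on $q$. The last term is $O(n^{-q\kappa})$ if $q\tau<1$, $O(n^{-q\kappa}\log n)$ if $q\tau=1$, and $O(n^{-q\kappa+z_*(q\tau-1)})$ if $q\tau>1$. This proves the claim for finite $q$.

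Now suppose that $\beta\ge1/4$. Then $\tau\ge1/2$, and $\alpha<\bar\rho$ gives $\kappa\ge(\gamma+\tau)/(2\gamma+1)$. Hence $\rho_q=\bar\rho$ for all $q$. For $q=\infty$, \eqref{eq:main2} with $k=1$ gives $|f|\le Cn^{-\bar\rho}\log n$, and the interval argument above transfers this bound to $\hat\theta-\theta$. For finite $q$, use $\mathcal M(\alpha,\beta)\subset\mathcal M(0,\beta')$ for $\beta'<1/4$. As $\beta'\uparrow1/4$, the second entry of the minimum in \eqref{eq:rho} tends to a limit of at least
\[
\frac12-\frac{(1/2-1/q)_+}{2\gamma+1}>\bar\rho .
\]
The case already proved, applied with $\beta'$ close to $1/4$, gives the rate $n^{-\bar\rho}$.

\subsection{Lower bound}

\paragraph{The oracle term.}
Let $\bL$ and $A$ be independent and uniform, and let $Y$ be Bernoulli with mean $\theta(A)$. Let the treatment learner return $1$, and let the outcome learner be a piecewise polynomial regression of $Y$ on $A$. Its expected uniform error is $O\{(\log m/m)^{\bar\rho}\}=O(m^{-\beta})$, so these triples belong to $\mathcal M(\alpha,\beta)$. This is ordinary regression with a $\gamma$-smooth mean, for which $n^{-\bar\rho}$ is a minimax lower bound at a point and in every $L_q$ \citep{stone1980,stone1982}.

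\paragraph{The laws.}
For the remaining term we perturb both nuisance functions in a common hidden direction, as in \citet{robins2009}. The two perturbations have different widths in the dose.

Fix $z\in[0,z_*]$ and let $H=n^{1-2\min(\alpha,\beta)-z}$. Set $(g_1,g_2)=(1,n^{-z})$ if $\alpha\le\beta$, and $(g_1,g_2)=(n^{-z},1)$ otherwise. Define $M_1$ and $M_2$ by
\[
g_1M_1^{1-2\beta}=g_2M_2^{1-2\alpha}=H .
\]
Since $z\le2|\alpha-\beta|$, we have $M_1,M_2\ge n$ and $H\ge1$. Since $z\le\kappa/(\gamma+\tau)$,
\begin{equation}\label{eq:amp}
M_1^{-\beta}M_2^{-\alpha}=n^{-\kappa+\tau z}\le n^{-\gamma z}.
\end{equation}
Let $\psi$ be infinitely differentiable and supported in $\{|u|\le\min(a,1-a)\}$, with $\int\psi=0$ and $\psi(0)=1=\sup|\psi|$. For a small constant $c_0\le1/8$, put
\[
U(t)=c_0M_1^{-\beta}\psi\Big(\frac{t-a}{g_1}\Big),\qquad V(t)=c_0M_2^{-\alpha}\psi\Big(\frac{t-a}{g_2}\Big).
\]
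Let $\bL$ be uniform, and let $S_1,S_2,\dots$ be the Rademacher functions of $\bL$, which are independent signs. Let $Y$ be binary. Under $P_0$ take $\pi_0=1$ and $\mu_0=1/2$. For $p=1,\dots,T$, where $T=\lceil100e^H\rceil$, let $P_p$ have
\[
\pi_p=1+VS_p,\qquad\mu_p=\tfrac12+U(S_p-V).
\]
Assumption~\ref{as:bd} holds. The effect curve is $1/2$ under $P_0$ and $1/2-UV$ under every other $P_p$. By \eqref{eq:amp}, the H\"older constant of $UV$ is at most $Cc_0^2$, so Assumption~\ref{as:sm} holds for small $c_0$.

\paragraph{The learners.}
The same two learners are used with all $T+1$ laws, so their description carries no information about $p$. The outcome learner returns $1/2$ if $m\le M_1$. Its error is then at most $2c_0M_1^{-\beta}\le m^{-\beta}$. If $m>M_1$, it returns a maximum likelihood choice from $\mu_0,\dots,\mu_T$.

A candidate at squared Hellinger distance $x$ from the truth has likelihood at least that of the truth with probability at most $e^{-mx/2}$. By a union bound, the selected candidate has expected squared Hellinger distance at most $2(1+\log T)/m\le CH/m$. So, for any covariate law $Q'$ and any conditional dose density bounded below by $1/2$,
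\[
\E\iint(\hat\mu_m-\mu)^2\,dQ'\,dt\le CH/m .
\]
Every difference $d$ of two candidates is $U(S_p-S_{p'})$ or $\pm U(S_p-V)$, and $7/8\le|S_p-V|\le9/8$. Hence $\|d\|_{Q'}^2\le Cg_1^{-1}\iint d^2\,dQ'\,dt$, and
\[
\E\|\hat\mu_m-\mu\|_{Q'}^2\le CM_1^{1-2\beta}/m\le Cm^{-2\beta}.
\]
The treatment learner returns $1$ if $m\le M_2$, and otherwise a maximum likelihood choice from $\pi_0,\dots,\pi_T$. The same argument gives $\E\|\hat\pi_m-\pi\|_{Q'}^2\le Cm^{-2\alpha}$. As $Q'$ is arbitrary, \eqref{eq:real} and both versions of Assumption~\ref{as:sim} hold for large $C_0$.

\paragraph{Indistinguishability.}
Because $(1+VS_p)(S_p-V)=S_p(1-V^2)$,
\[
\frac{dP_p}{dP_0}=1+S_pD,\qquad D=V(A)+2(2Y-1)U(A)\{1-V(A)^2\}.
\]
Under $P_0$, the signs are independent of $(A,Y)$. Since $M_1,M_2\ge n$,
\[
n\E_0D^2\le n\int(V^2+4U^2)\le5c_0^2H\le H .
\]
The mixture $\bar P=T^{-1}\sum_{p=1}^TP_p^n$ therefore satisfies
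\[
\chi^2(\bar P,P_0^n)=\frac{(1+\E_0D^2)^n-1}T\le\frac1{100},
\]
so its total variation distance from $P_0^n$ is at most $1/20$.

The two effect curves differ by at least $cn^{-\kappa+\tau z}$ on an interval around $a$ of length $cn^{-z}$. Their $L_q$ distance is thus at least $cn^{-\kappa+z(\tau-1/q)}$. Any estimate is at least half of the distance away from one of the two curves. So, under one of the laws, an estimator has an error of that size with probability at least $(1-1/20)/2>1/3$.

Take $z=z_*$ for the fixed dose and when $\tau>1/q$, and $z=0$ otherwise. Together with the oracle term, this proves the displayed bounds in (b). When $z=0$ the interval has fixed length, and any estimate differs from one of the two curves by at least $cn^{-\kappa}/2$ on at least half of it. This proves the remaining claim. \qed

\section{Proof of Proposition \ref{prop:need}}

The oracle lower bound is unchanged. For the product term, use the functions $\pi_p$ and $\mu_p$ above with $M_1=M_2=n$, $g_1=g_2=1$ and $T=100\cdot2^n$. Under $P_p$, $p\ge1$, give $\bL$ the density $1+S_{T+p}/2$. The sign $S_p$ still has mean zero, so the effect curves are $1/2$ and $1/2-UV$ as before. They differ by $cn^{-\alpha-\beta}$ on a fixed interval around $a$.

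The likelihood ratios are $(1+S_{T+p}/2)(1+S_pD)$, with $|D|\le3/8$. Under $P_0$ they are pairwise uncorrelated and have second moment at most $2$. Hence $\chi^2(\bar P,P_0^n)\le2^n/T=1/100$.

Let both learners select $\hat p\in\{0,\dots,T\}$ by maximum likelihood from the covariates alone, and return $\pi_{\hat p}$ and $\mu_{\hat p}$. Their errors never exceed $n^{-\alpha}$ and $n^{-\beta}$, respectively. The covariate densities are separated by an absolute constant in Hellinger distance, so $\Pr(\hat p\ne p)\le Te^{-cm}$. This is at most $e^{-cm/2}$ once $m\ge C_3n$, for an absolute constant $C_3$. Using the deterministic bounds for $m<C_3n$ and the exponential bound otherwise verifies \eqref{eq:real}. The testing argument of Appendix~\ref{app:minimax} completes the proof. \qed

\end{document}
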